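\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pf}[1]{\bigskip\noindent{\em\underline{Proof of #1}}\par\smallskip}

\title{Active Constraints, the Rate $n^{7/18}$ and Bootstrap Failure for
Predictive Accuracy with Interval Censored Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
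The time-dependent receiver operating characteristic (ROC) curve of a marker can
be estimated from interval censored data by maximum likelihood over monotone
tensor product splines. Wu et al.\ (2018) proved consistency, and recommended
$n^{1/3}$ knots on each axis together with BCa bootstrap intervals. In this
paper, we derive the distribution theory for that number of equally spaced
knots. All but a vanishing fraction of the monotonicity constraints are then
active, so the usual linearization of a sieve estimator is unavailable. We show
that the estimated ROC curve and the area under it converge at the rate
$n^{7/18}$ to nondegenerate centered Gaussian limits. The bootstrap is
inconsistent: a nominal 95\% BCa interval has limiting coverage below 89\% at
every distribution satisfying our regularity conditions. Differences between
half-sample estimates, scaled by $2^{-5/6}$ instead of the usual $1/2$, give
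asymptotically exact intervals and bands.
\end{abstract}

\section{Introduction}

The time-dependent ROC curve of \cite{heagerty} and the area under it (AUC)
describe how well a marker separates the patients who have an event by time $t$
from those who do not. When the event is detected only at clinic visits, its
time is interval censored. \cite{lima} handle this by discarding patients whose
status at $t$ is unknown, and \cite{jacqmin} use an illness-death model.
\cite{wu18} avoid both devices. Building on \cite{wuzhang}, they estimate the
joint distribution of event time and marker by spline sieve maximum likelihood
and prove that the resulting ROC curve is consistent. They use about $n^{1/3}$
knots on each axis, and they judge markers by BCa bootstrap intervals. They give
no rate of convergence or limit law, and the intervals are supported by
simulation only.

The number of knots matters. With $p$ time knots and $q$ marker knots, an
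unconstrained estimate of a spline coefficient has standard deviation of order
$(pq/n)^{1/2}$, whereas true coefficients at neighboring times differ by about
$1/p$. For $p=q=n^{1/3}$ these orders are $n^{-1/6}$ and $n^{-1/3}$. The noise
dominates, and the monotonicity constraints determine the behavior of the
estimator. It resembles $q$ coupled isotonic regressions, each based on $n/q$
patients and each with an error of order $(q/n)^{1/3}$. The ROC curve
integrates over the marker and so averages these errors.

The closest earlier work concerns averages of independent isotonic estimators.
\cite{bds} showed that averaging over $q$ subsamples gives a normal limit at the
rate $n^{1/3}q^{1/6}$ if the bias is negligible. For the value of a function,
their bias bound allows $q$ up to about $n^{4/19}$. \cite{dai} obtained the
sharp order of the bias, up to logarithms, for a single fixed design isotonic
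regression. They combined a strong approximation with a bound on the probability
of a breakpoint, and we borrow that plan. Both papers rely on explicit formulas
for isotonic regression. Such formulas are not available here, because the
splines couple neighboring marker values and the likelihood couples the two
visits of a patient. Without a marker, the nonparametric maximum likelihood
estimator for separated visits has a non-Gaussian limit at the rate $n^{1/3}$
\citep{groeneboom}. The bootstrap is known to fail for such cube root
estimators, since resampling adds a second copy of the noise
\citep{abrevaya,kosorok,senxu}.

In this paper, we prove that the sieve estimators of the ROC curve and the AUC
have centered Gaussian limits at the rate $n^{1/3}q^{1/6}$, for a range of
$(p,q)$ that contains the recommended choice. For that choice the rate is
$n^{7/18}$. We then show that the bootstrap fails although the limit is
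Gaussian, that BCa intervals undercover, and that a half-sample procedure is
exact. The main tool is an energy inequality for coupled isotonic problems, with
weights that depend on the fitted values rather than on time. It takes the place
of the explicit formulas.

Section 2 describes the estimators and the confidence sets, and Section 3
discusses the scope of the results. The formal statements and their proofs
follow.

\section{Methods}
\subsection{Sieve Estimators for the ROC Curve and the AUC}

Let $T$ be the event time, $M$ the marker and $U<V$ the visit times, with
$(U,V)$ independent of $(T,M)$. After affine changes of scale, $M$, $U$ and $V$
lie in $[0,1]$. Let $L<R$ be the endpoints of whichever of $(-\infty,U]$,
$(U,V]$ and $(V,\infty)$ contains $T$. We observe $n$ independent copies of
$(L,R,M)$. Let $F$ be the distribution function of $(T,M)$ and $F_2$ that of
$M$. Put $G(u,m)=\partial F(u,m)/\partial m$ and $f=\partial G/\partial u$, so
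that $G(-\infty,\cdot)=0$ and $G(\infty,\cdot)=F_2'$. Writing
$\Delta\theta=\theta(R,M)-\theta(L,M)$, the likelihood of one patient is
$\Delta G$.

Let $A_j$ and $B_k$ be the B-splines of fixed orders $r,l\ge2$ on $[0,1]$, with
$p$ and $q$ equal knot intervals and repeated boundary knots. We number them so
that, away from the boundary, $A_j(u)=N_r(pu-j)$ and $B_k(m)=N_l(qm-k)$, where
$N_r$ is the cardinal B-spline on $[0,r]$. An array $\theta=(\theta_{jk})$ with
an extra last row $j=\infty$ is identified with the function
\[
\theta(u,m)=\sum_{j,k}\theta_{jk}A_j(u)B_k(m),\qquad
\theta(\infty,m)=\sum_k\theta_{\infty k}B_k(m),\qquad \theta(-\infty,m)=0 .
\]
Let $\mathcal C$ be the cone of arrays whose columns $\theta_k=(\theta_{jk})_j$
are nonnegative and nondecreasing. The sieve estimator $\hat\theta$ maximizes
the likelihood over $\mathcal C$ subject to $\int\theta(\infty,m)dm=1$. The
increments of the columns correspond to the nonnegative I-spline coefficients of
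\cite{wu18}, who take $r=4$ and $l=3$.

Put $\hat F(t,m)=\int_0^m\hat\theta(t,\cdot)$ and
$\hat F_2(m)=\int_0^m\hat\theta(\infty,\cdot)$. With $\pi=F(t,1)$, let
\[
\TP(m)=1-\frac{F(t,m)}{\pi},\qquad \FP(m)=1-\frac{F_2(m)-F(t,m)}{1-\pi},
\]
\begin{equation}\label{auc}
\ROC_t=\TP\circ\FP^{-1},\qquad
\AUC_t=\int_0^1\ROC_t=\frac{\int F_2(m)F(t,dm)-\pi^2/2}{\pi(1-\pi)} .
\end{equation}
Substituting $\hat F$ and $\hat F_2$ gives $\widehat\ROC_t$ and
$\widehat\AUC_t$. Throughout,
\[
h=(q/n)^{1/3},\qquad b=ph,\qquad \kappa_n=q^{1/2}/h=n^{1/3}q^{1/6}.
\]
A column of $\hat\theta$ is typically constant over a time of order $h$, that
is, over about $b$ coefficients. For $p=q=n^{1/3}$ we have $h=n^{-2/9}$,
$b=n^{1/9}$ and $\kappa_n=n^{7/18}$.

\subsection{Computing Confidence Sets}\label{sec:ci}

Write the nominal level as $2\Phi(z)-1$. Let $\hat H$ be the bootstrap
distribution function of the AUC estimator, and let
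$z_0=\Phi^{-1}\{\hat H(\widehat\AUC_t)\}$. The BCa interval \citep{diciccio} has
endpoints
\begin{equation}\label{bca}
\hat H^{-1}\left[\Phi\left\{z_0+\frac{z_0\pm z}{1-\mathrm{acc}\,(z_0\pm z)}\right\}\right],
\qquad \mathrm{acc}=\frac{\sum_i\iota_i^3}{6(\sum_i\iota_i^2)^{3/2}} .
\end{equation}
The $\iota_i$ are the empirical influence values, which we compute with the set
of active constraints held fixed. Setting $\mathrm{acc}=0$ gives the BC
interval.

The alternative that we propose uses half-samples, an idea that goes back to
\cite{mccarthy}. Assign each patient to one of two groups by a fair coin. Fit
both groups with the knots used for the full sample, and form
\begin{equation}\label{half}
\mathcal D=2^{-5/6}\left(\widehat\ROC{}_t^{+}-\widehat\ROC{}_t^{-}\right).
\end{equation}
Over repeated splits, let $c_1$ and $c_2$ be the quantiles of
$|\int_0^1\mathcal D|$ and of $\sup|\mathcal D|$ at the nominal level. The
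interval is $\widehat\AUC_t\pm c_1$ and the band is $\widehat\ROC_t\pm c_2$.

\section{Concluding Remarks}

The limit law has two unusual features. The number and order of the time splines
do not enter it, because the constraints choose the amount of smoothing in time.
Also, adding marker knots reduces the variance. As $q$ approaches $n^{2/5}$, the
rate approaches $n^{2/5}$, the familiar rate for a twice differentiable
function.

The bootstrap distribution has a random center, displaced from the estimate by
an amount of the same order as the standard error. The BCa method treats this
displacement as a bias, and correcting for it causes the undercoverage. The
uncorrected percentile interval is conservative.

Our knots are nonrandom and equally spaced, with boundary knots at the ends of
the visit window. \cite{wu18} place knots at sample quantiles in their
computations, and we do not analyze that placement. Nor do we analyze the
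leave-one-out approximation to $\mathrm{acc}$, although Theorem~\ref{thm:2}
covers any acceleration that tends to zero. Finally, the results are asymptotic.
Since $n^{1/9}$ is below 2 at $n=300$, they do not conflict with the nearly
nominal coverage that \cite{wu18} report at that sample size.

\section*{Asymptotic Properties}

\subsection*{Regularity Conditions:}
\begin{enumerate}[C1.]
\item $G$ and $G(\infty,\cdot)$ have Lipschitz first derivatives on $[0,1]^2$
and $[0,1]$. The functions $f$, $G(0,\cdot)$ and $G(\infty,\cdot)-G(1,\cdot)$
are positive there.
\item $(U,V)$ has density $g(u,v)=g_0(u,v)1\{v-u\ge\tau_0\}$ on $[0,1]^2$, with
$g_0$ Lipschitz and $\tau_0>0$. The sum $g_U+g_V$ of the marginal densities is
positive on $[0,1]$.
\item The time $t\in(0,1)$ is fixed, and $t\notin\{\tau_0,1-\tau_0\}$.
\item For some $\epsilon_0>0$, $n^{1/4}\le q\le n^{2/5-\epsilon_0}$ and
$(n/q)^{1/3+\epsilon_0}\le p\le(n/q)^{5/9}$.
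\end{enumerate}
Condition C4 holds for large $n$ when $p$ and $q$ are of order $n^{1/3}$. Define
\begin{gather*}
K(u,v,m)=\frac{g(u,v)+g(v,u)}{|G(v,m)-G(u,m)|},\qquad
K_\infty(u,m)=\frac{g_V(u)}{G(\infty,m)-G(u,m)},\\
a(u,m)=\frac{g_U(u)}{G(u,m)}+K_\infty(u,m)+\int_0^1K(u,v,m)dv,\qquad
\beta(m)=\left\{\frac{f(t,m)}{a(t,m)}\right\}^{1/3}.
\end{gather*}
The local information $a$ is positive and Lipschitz.

The limit is described by a Gaussian problem that does not involve $F$ or $g$.
Let $W$ be white noise on the torus $(\mathbb R/\Pi\mathbb Z)^2$, with $\Pi$ an
integer, and let $Z_{jk}=\int N_r(u-j)N_l(v-k)\,W(du,dv)$. The covariance matrix
of $Z$ is the Gram matrix $\Gamma=\Gamma_r\otimes\Gamma_l$. For $b>0$, let
$y^b(W)$ be the periodic array that minimizes
\begin{equation}\label{gauss}
\tfrac12\langle y,\Gamma y\rangle-b^{1/2}\langle Z,y\rangle
\quad\text{subject to $y_{jk}+j/b$ being nondecreasing in $j$ for each $k$.}
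\end{equation}
We use the same definition, with the same $\Gamma$, when $W$ is a multiple of a
white noise. Put $a_k=a(t,k/q)$, $\beta_k=\beta(k/q)$, $b_k=b/(a_k\beta_k^2)$
and, with $\Pi=n$,
\[
Y_k(W)=\sum_jA_j(t)\,y^{b_k}_{jk}(W).
\]

\begin{lem}\label{lem:1}
Suppose that C1--C4 hold, and fix $\epsilon>0$. Draw a fixed number $N$ of
independent bootstrap samples, or of independent splits. There are independent
white noises $W_0,\dots,W_N$ such that
\[
\sup_m\Big|\hat F(t,m)-F(t,m)-\frac hq\sum_{1\le k\le qm}\beta_kY_k(W)\Big|
+\sup_m|\hat F_2(m)-F_2(m)|=O_P\{n^\epsilon(h^2+n^{-1/2})\}.
\]
Here $W=W_0$ for the original estimator, $W=W_0+W_i$ for the $i$th bootstrap
estimator, and $W=W_0\pm W_i$ for the two halves of the $i$th split.
\end{lem}

\begin{lem}\label{lem:2}
Fix $\epsilon>0$ and let $b\to\infty$, with $\Pi$ between $b^2$ and a fixed
power of $b$. Let $W$ and $W'$ be fixed nonzero linear combinations of
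independent white noises.
\begin{enumerate}[(a)]
\item $\Ex y^b_{00}=0$. Up to an error whose $L_2$ norm is smaller than every
power of $1/b$, $y^b_{00}$ is a centered variable that is bounded by
$b^\epsilon$ and determined by the noise on $|u|\le b^{1+\epsilon}$,
$|v|\le b^\epsilon$.
\item $\Ex|y^b_{00}-y^{b'}_{00}|\le b^\epsilon(|b'/b-1|+b^{-1/2})^{1/3}$ for
$b/2\le b'\le2b$.
\item $\sum_k\Cov\{y^b_{00}(W),y^b_{0k}(W')\}$ converges to a limit
$\sigma(W,W')$ that does not depend on $r$. For a white noise $W$,
$\sigma_l^2=\sigma(W,W)$ is positive, and
$\sigma(\sqrt2W,\sqrt2W)=2^{2/3}\sigma_l^2$.
\end{enumerate}
\end{lem}

Let $\GG$ be the centered Gaussian process with covariance
$\sigma_l^2\int_0^{m\wedge m'}\beta^2$.

\begin{thm}\label{thm:1}
Suppose that C1--C4 hold. For every $\epsilon>0$, the proportion of monotonicity
constraints that are not active at $\hat\theta$ is $O_P(n^\epsilon/b)$. In
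$C[0,1]$, $\kappa_n\{\hat F(t,\cdot)-F(t,\cdot)\}$ converges weakly to $\GG$,
and $\kappa_n(\widehat\ROC_t-\ROC_t)$ converges weakly to the process
\[
\xi\mapsto-\frac{\GG(m_\xi)-\{1-\ROC_t(\xi)\}\GG(1)}{\pi}
-\ROC_t'(\xi)\frac{\GG(m_\xi)-(1-\xi)\GG(1)}{1-\pi},\qquad m_\xi=\FP^{-1}(\xi).
\]
Moreover $\kappa_n(\widehat\AUC_t-\AUC_t)\to_d N(0,\Sigma)$, where
\[
\Sigma=\sigma_l^2\int_0^1\left\{\frac{F_2(m)-\pi-(1-2\pi)\AUC_t}{\pi(1-\pi)}\right\}^2
\left\{\frac{f(t,m)}{a(t,m)}\right\}^{2/3}dm>0 .
\]
\end{thm}

\begin{thm}\label{thm:2}
Suppose that C1--C4 hold. Let $X_n=\kappa_n(\widehat\AUC_t-\AUC_t)$, and let
$\mathcal L_n$ be the law, given the data, of
$\kappa_n(\widehat\AUC{}^*_t-\AUC_t)$, where the star denotes a bootstrap
estimate. Then $(X_n,\mathcal L_n)$ converges weakly to
$(X,N(X^\circ,\varsigma^2))$, where $(X,X^\circ)$ is centered Gaussian and
\[
\Var X=\Sigma,\qquad \Var X^\circ\le2^{-1/3}\Sigma,\qquad
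\varsigma^2=2^{2/3}\Sigma-\Var X^\circ .
\]
In particular the bootstrap is inconsistent. The coverage of the BCa interval
(\ref{bca}) converges to a limit that depends only on $l$ and $z$ and is at most
\[
2\Phi\left(z\big/\sqrt{2^{4/3}-1}\right)-1 .
\]
This is below $0.889$ at the nominal level $0.95$. The same holds for any
acceleration that tends to zero in probability. The limiting coverage of the
percentile interval is at least nominal.
\end{thm}

\begin{thm}\label{thm:3}
Suppose that C1--C4 hold. The law of $\kappa_n\mathcal D$ given the data
converges weakly, in probability, to the limit law of
$\kappa_n(\widehat\ROC_t-\ROC_t)$. The half-sample interval and band of
Section~\ref{sec:ci} have asymptotically nominal coverage.
\end{thm}

\section*{Technical Proofs}

We first derive the theorems from Lemmas \ref{lem:1} and \ref{lem:2}. We then
treat the Gaussian problem, and finally the likelihood. By C4,
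\[
1/q\le h,\qquad 1/p\le h,\qquad p\le h^{-5/3},
\]
and each of $b$, $1/(\kappa_nh^2)$ and $n^{1/2}/\kappa_n$ exceeds a positive
power of $n$. The symbols $\lesssim$ and $\asymp$ hide constants.

\pf{Theorem \ref{thm:1}}

The claim about active constraints is part of Lemma \ref{lem:7} below. Take
$\epsilon$ small. The remainder in Lemma \ref{lem:1} is then $o_P(1/\kappa_n)$.
By Lemma \ref{lem:2}(a), we may treat the $Y_k$ as centered, bounded by
$n^\epsilon$ and $n^\epsilon$-dependent. The variable $y^b_{j+1,k}-y^b_{jk}$ is
centered and at least $-1/b$, so its $L_1$ norm is at most $2/b$. Also
$|b_k/b_{k'}-1|\lesssim n^\epsilon/q$ when $|k-k'|\le n^\epsilon$. Hence Lemma
\ref{lem:2}(b,c) gives
\[
\sum_{k'}\Cov\{Y_k(W),Y_{k'}(W')\}\to\sigma(W,W')
\]
uniformly in $n^\epsilon<k<q-n^\epsilon$.

Divide the indices into blocks of length $q^{1/3}$, separated by blocks of
length $q^{1/6}$. The short blocks are independent and have total variance
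$o(q)$, so Kolmogorov's inequality removes them. The long blocks are
independent, and every partial sum within a block is $o(q^{1/2})$. The
functional central limit theorem for triangular arrays now shows that the
processes $\kappa_n\{\hat F(t,\cdot)-F(t,\cdot)\}$ of Lemma \ref{lem:1} converge
jointly to centered Gaussian processes with
\begin{equation}\label{joint}
\Cov\{\GG^W(m),\GG^{W'}(m')\}=\sigma(W,W')\int_0^{m\wedge m'}\beta^2 .
\end{equation}
The error of $\hat F_2$ is $o_P(1/\kappa_n)$. By C1, $\TP$ and $\FP$ are
continuously differentiable and $\FP'$ is bounded away from zero. The estimate
of $\FP$ decreases continuously from 1 to 0. The delta method for inversion and
composition therefore gives the ROC limit, and differentiating the last
expression in (\ref{auc}) gives $\Sigma$. It is positive because $\sigma_l>0$
and $F_2$ is not constant. $~~\square$

\pf{Theorem \ref{thm:2}}

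By (\ref{joint}) and the delta method, $X_n$ and any fixed number of independent
draws from $\mathcal L_n$ converge jointly to a centered Gaussian sequence
$X,X_1,X_2,\dots$. Its covariances are $\Sigma\,\sigma(W,W')/\sigma_l^2$. Thus
$\Var X_i=c\Sigma$ with $c=2^{2/3}$. Its law is unchanged by permuting the
$X_i$, so $X_i=X^\circ+\varsigma\xi_i$, where the $\xi_i$ are independent
standard normals, independent of $(X,X^\circ)$. Mixed moments of bounded
continuous functions of $X_n$, and of integrals of such functions against
$\mathcal L_n$, are expectations over finitely many draws. They therefore
converge, which proves the joint weak convergence.

Let $\Psi$ be a centered, square integrable function of $W_0+W_1$. Then
$\Ex(\Psi|W_0)$ and $\Ex(\Psi|W_1)$ are projections of $\Psi$ on orthogonal
subspaces and have equal variance. Hence
\[
\Cov\{\Psi(W_0+W_1),\Psi(W_0+W_2)\}=\Var\,\Ex(\Psi|W_0)\le\tfrac12\Var\Psi .
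\]
Taking $\Psi=\Pi^{-1/2}\sum_ky^b_{0k}$ and letting $b\to\infty$ gives
$\Var X^\circ\le c\Sigma/2<\Sigma$. So $X^\circ-X$ is not degenerate. The
bootstrap law of $\kappa_n(\widehat\AUC{}^*_t-\widehat\AUC_t)$ has the random
limit $N(X^\circ-X,\varsigma^2)$ and is inconsistent.

In the limit, the percentile interval covers when $|X^\circ|\le z\varsigma$, and
$\Var X^\circ\le\varsigma^2$. For (\ref{bca}), $z_0$ converges to
$(X-X^\circ)/\varsigma$. If $\mathrm{acc}\to_P0$, the rescaled endpoints
converge to $2X-X^\circ\pm z\varsigma$. Write $\Var X^\circ=x^2\Sigma$ with
$0\le x<1$. Then $\Var(2X-X^\circ)\ge(2-x)^2\Sigma$, and
\[
\frac{\varsigma^2}{\Var(2X-X^\circ)}\le\frac{c-x^2}{(2-x)^2}\le\frac{c}{4-c}
=\frac1{2^{4/3}-1},
\]
because $c(2-x)^2-(4-c)(c-x^2)=(2x-c)^2$. The ratio on the left depends only on
$l$.

It remains to check that $\mathrm{acc}\to_P0$. Extend the AUC to be invariant
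under scaling of $\theta$. On the linear span of the face of $\mathcal C$
containing $\hat\theta$, let $\psi$ represent its gradient in the inner product
$n^{-1}\sum_i\Delta_i\phi\,\Delta_i\psi/(\Delta_i\hat\theta)^2$, where $\Delta_i$
is $\Delta$ for patient $i$. Differentiating the score equations on that span
gives $\iota_i=\Delta_i\psi/\Delta_i\hat\theta$. By (\ref{norm}) and Lemma
\ref{lem:5} below, $\max_i\iota_i^2\lesssim(pq/n)\sum_i\iota_i^2$. Hence
$|\mathrm{acc}|\lesssim(pq/n)^{1/2}\to0$. $~~\square$

\pf{Theorem \ref{thm:3}}

Take two independent splits. The noises $W_0+W_i$ and $W_0-W_i$ are independent,
so $\GG^{W_0+W_i}-\GG^{W_0-W_i}$ has the law of $2^{5/6}\GG$. The four numbers
$\sigma(W_0\pm W_1,W_0\pm W_2)$ are equal by symmetry, so the differences for
$i=1,2$ are independent. By the delta method, the two copies of
$\kappa_n\mathcal D$ converge to independent copies of the ROC limit. The
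conditional mean of a bounded continuous function of $\kappa_n\mathcal D$
therefore has the right limiting expectation, and its variance tends to zero.
The coverage statements follow because the absolute integral and the supremum
norm of the Gaussian limit have continuous, strictly increasing distribution
functions on $(0,\infty)$. $~~\square$

\subsection*{The Gaussian Problem}

Fix a small $\eta>0$ and put $\nu=b^\eta$. A quantity is \emph{negligible} if it
is smaller than every power of $1/b$, or equivalently of $1/n$. We write
$A\prec B$, or $A=O_\prec(B)$, if $|A|\le\nu^CB$ outside an event of negligible
probability, uniformly in the indices involved. Exponents $C$ may change from
line to line but never depend on $\eta$, so $\nu^C$ is an arbitrarily small
power of $n$. Polynomially many such bounds hold simultaneously.

An interval $J$ of time indices is \emph{short} if $\#J\le b$. Suppose that a
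linear functional $\mathcal Z$ on columns of length at least $b$ satisfies
$|\mathcal Z(1_J)|\le Q$ for all short $J$. Summation by parts on consecutive
intervals of length comparable to $b$ gives
\begin{equation}\label{sp}
|\mathcal Z(\phi)|\lesssim Q\Big\{b^{-1}\sum_j|\phi_j|+\TV(\phi)\Big\},
\end{equation}
where $\TV$ is total variation.

An array $\theta$ \emph{jumps} at $(j,k)$ if $\theta_{jk}>\theta_{j-1,k}$. A
pair of arrays $(\theta,s)$ is \emph{complementary} if the columns of $\theta$
are nondecreasing and $s_{jk}=\Lambda_{j+1,k}-\Lambda_{jk}$ for some
$\Lambda\ge0$ that vanishes at the jumps of $\theta$. This property is preserved
when a constant is added to a column of $\theta$, and when a column of $\theta$
or $s$ is multiplied by a positive number. A symmetric matrix $H$ indexed by
pairs $(j,k)$ is \emph{regular} if its entries are bounded, vanish unless
$|j-j'|+|k-k'|\lesssim1$, and its eigenvalues are bounded below by a positive
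constant. The matrix $\Gamma$ is regular, by the stability of B-splines. An
array $\mu$ is a \emph{ramp} if $\mu_{0k}=0$, $\mu_{j+1,k}-\mu_{jk}\asymp1/b$
and $|\mu_{j,k+1}-\mu_{jk}|\lesssim1$.

The next lemma adapts the weighted energy estimates used for elliptic equations.
A weight that depends on time would destroy monotonicity, so we let it depend on
the level.

\begin{lem}\label{lem:3}
Let $\lambda=(\log b)^2$ and $1\le E\le b^C$. Consider the box
$|j|\le\lambda^2Eb$, $|k|\le2\lambda$, omitting any columns that do not exist.
Suppose that on this box $(\theta,s)$ and $(\theta',s')$ are complementary,
$\theta$ and $\theta'$ are within $E$ of a ramp $\mu$, and
\[
s-s'=\rho-H\delta,\qquad\delta=\theta-\theta',
\]
where $H$ is regular and $|b^{-1}\sum_{j\in J}\rho_{jk}|\le Q$ for all $k$ and
all short $J$. Then the following hold up to negligible terms.
\begin{enumerate}[(a)]
\item $b^{-1}\sum_{|j|\le Eb}\delta_{j0}^2\lesssim(Q+Q^2)E$. If $\theta'=\mu$,
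then also $|\delta_{00}|^3\lesssim(Q+Q^2)E$.
\item Suppose that the columns are cut into intervals on which both $\theta$ and
$\theta'$ are constant. Let $\Xi$ be the sum of $(b/\#J)^{1/2}$ over those
intervals $J$ that do not reach an end of the box, and let $d_0$ be the length
of the interval containing the origin. Then
$|\delta_{00}|\lesssim Q(E^{1/2}+\Xi)(b/d_0)^{1/2}$.
\end{enumerate}
\end{lem}

\pf{Lemma \ref{lem:3}}

For a small constant $\alpha>0$, let $\Psi_k$ be a primitive of
$y\mapsto(e^{-\alpha|k|-\alpha|y|/E}-e^{-\alpha\lambda})_+$, and put
\[
\phi_{jk}=\Psi_k(\theta_{jk})-\Psi_k(\theta'_{jk}),\qquad
\omega_{jk}=e^{-\alpha|k|-\alpha|\mu_{jk}|/E},\qquad
\mathcal E=b^{-1}\sum_{j,k}\omega_{jk}\delta_{jk}^2 .
\]
The array $\phi$ vanishes near the boundary of the box. Summation by parts and
complementarity give
\[
\langle s,\phi\rangle=\sum_{j,k}\Lambda_{jk}\{\Psi_k(\theta'_{jk})-\Psi_k(\theta'_{j-1,k})\}\ge0 .
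\]
Likewise $\langle s',\phi\rangle\le0$. Hence
$\langle H\delta,\phi\rangle\le\langle\rho,\phi\rangle$.

Since $\theta$ and $\theta'$ are within $E$ of $\mu$, we have
$|\phi|\lesssim\omega|\delta|$ and
$|\phi-\omega\delta|\lesssim(\alpha\omega+e^{-\alpha\lambda})|\delta|$. Within
the band of $H$, $\omega$ changes by a factor $1+O(\alpha)$. Therefore, up to a
negligible term,
\[
\langle H\delta,\phi\rangle=\langle H\omega^{1/2}\delta,\omega^{1/2}\delta\rangle
+O(\alpha)\,b\,\mathcal E\gtrsim b\,\mathcal E
\]
when $\alpha$ is small. Also $b^{-1}\sum\omega\lesssim E$, so
$b^{-1}\sum|\phi|\lesssim(E\mathcal E)^{1/2}$. By (\ref{sp}), again up to a
negligible term,
\[
\mathcal E\lesssim Q\Big\{(E\mathcal E)^{1/2}+\sum_k\TV(\phi_k)\Big\}.
\]

By monotonicity, $\TV(\phi_k)\le2\int\Psi_k'\lesssim Ee^{-\alpha|k|}$. Thus
$\mathcal E\lesssim(Q+Q^2)E$. As $\omega_{j0}\gtrsim1$ for $|j|\le Eb$, the
first claim in (a) follows. If $\theta'=\mu$, monotonicity of $\theta$ forces
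$|\delta_{j0}|\ge|\delta_{00}|/2$ for $\gtrsim b|\delta_{00}|$ consecutive
indices on one side of the origin. This gives the second claim.

In (b), $\phi$ has a constant value $\phi_J$ on each interval, and
$\phi_J^2\,\#J/b\lesssim\mathcal E$. So
$\sum_k\TV(\phi_k)\le2\sum_J|\phi_J|\lesssim\Xi\mathcal E^{1/2}$, and
$\mathcal E^{1/2}\lesssim Q(E^{1/2}+\Xi)$. Finally
$|\delta_{00}|\lesssim|\phi_{00}|\lesssim(\mathcal Eb/d_0)^{1/2}$. $~~\square$

\bigskip
To use part (b) we must know where jumps can occur. For a column of $Z$, define
a walk by $S_{j+1}-S_j=Z_{jk}$. Given a level $\vartheta=\nu^C$, call $j$ a
\emph{candidate} if
\[
S_i-S_j\ge-\vartheta b^{-1/2}|i-j|\quad\text{whenever }|i-j|\le b .
\]
Suppose that $(\theta,s)$ is complementary and
$s_{jk}=c_kb^{1/2}Z_{jk}+O_\prec(1)$ with $c_k\asymp1$. At a jump $j$ we have
$\Lambda_{ik}-\Lambda_{jk}\ge0$ for all $i$. Hence \emph{every jump of $\theta$
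is a candidate}, for a suitable level.

\begin{lem}\label{lem:4}
A given index is a candidate with probability at most $\nu^C/b$, and the number
of candidates in a short interval is $\prec1$. If the columns of a box with
$E\le\nu^C$ are cut at their candidates, then
$\Ex\{(1+\Xi)(b/d_0)^{1/2}\}\le\nu^C$.
\end{lem}

\pf{Lemma \ref{lem:4}}

In a fixed column $Z_{jk}=\int N_r(u-j)d\cW(u)$, where $\cW$ is a Brownian
motion with variance of order one. Thus $S_i-S_j=\cW(i)-\cW(j)+O_\prec(1)$.
Outside an event of negligible probability, every candidate $j$ satisfies
\[
\cW(j+u)-\cW(j)\ge-\nu^C(1+b^{-1/2}|u|)\quad\text{for }|u|\le b .
\]
A Brownian motion with drift $\gamma\ge0$, started at $x>0$, stays positive for
a time $d$ with probability $O\{x(d^{-1/2}+\gamma)\}$. So the displayed
condition holds on one side of $j$, for a time $d\le b$, with probability at
most $\nu^Cd^{-1/2}$.

Take $N$ indices in a short interval, with gaps $d_1,\dots,d_{N-1}$. Apply this
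bound to the two outer sides and to both halves of each gap. These events are
independent, so all $N$ indices are candidates with probability at most
$\nu^{CN}b^{-1}\prod d_i^{-1}$. The case $N=1$ is the first claim. Summing over
the indices bounds the $N$th moment of the count by a multiple of $\nu^{CN}$,
with $C$ free of $N$. Markov's inequality gives the second claim.

Two candidates $j$ and $j+d$, with $d\le b$, also satisfy
$|S_{j+d}-S_j|\le\vartheta b^{-1/2}d$. For $d\ge3r$, use the survival events on
the two outer sides and on the first and last thirds of the gap. Given the
increments of $\cW$ outside the middle third, $S_{j+d}-S_j$ is normal with
variance of order $d$. For $d<3r$, use only the outer sides, and condition on
the increments outside $[j,j+1]$. In either case both indices are candidates
with probability at most
\[
\nu^C\,b^{-1}\,d^{-1}\,(b^{-1/2}d)\,d^{-1/2}=\nu^Cb^{-3/2}d^{-1/2}.
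\]
Multiply by $(b/d)^{1/2}$ and sum over $d\le b$ and over the at most $\nu^Cb$
sites of the box. Intervals longer than $b$ contribute at most $\nu^C$. Hence
$\Ex\Xi\le\nu^C$.

By stationarity, we may average the last expectation in the lemma over shifts of
the origin by $0\le j<b$. For all these shifts $\Xi$ is bounded by the same sum
$\Xi'$ over a box twice as long. Each interval contributes $O(1)$ to the average
of $(b/d_0)^{1/2}$, so that average is $\prec1$ by the second claim. All these
variables are polynomially bounded and $\Ex\Xi'\le\nu^C$, which completes the
proof. $~~\square$

\pf{Lemma \ref{lem:2}}

Rescaling (\ref{gauss}) shows that $y^b(cW)=c^{2/3}y^{c^{2/3}b}(W)$ for $c>0$.
This reduces (a) and (b) to white noise. It also gives the factor $2^{2/3}$ in
(c), once the limits are known to exist.

(a) Extend $y=y^b$ periodically. The Kuhn--Tucker conditions say that
$(y+j/b,\;b^{1/2}Z-\Gamma y)$ is complementary, with periodic $\Lambda$. Summing
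over a period gives
\begin{equation}\label{cons}
\Gamma_l\sum_jy_{j\cdot}=b^{1/2}\sum_jZ_{j\cdot}.
\end{equation}
By stationarity $\Ex y=0$. Since $0$ is feasible,
$\|y\|_2\lesssim b^{1/2}\|Z\|_2$, so all moments of $y$ are polynomially
bounded. Apply Lemma \ref{lem:3}(a) at every site, with $\theta'=\mu=j/b$,
$s'=0$ and $\rho=b^{1/2}Z$, for which $Q\prec1$. A bound $\max|y|\le E$ improves
to $\nu^CE^{1/3}$. Finitely many repetitions give $\max|y|\prec1$.

If two noises, possibly with different periods, agree on $|u|\le\nu^Cb$,
$|v|\le\nu^C$, then Lemma \ref{lem:3}(a) applies with $Q=0$. Their values of
$y_{00}$ differ negligibly. Resampling the noise outside this rectangle shows
that $y_{00}$ is negligibly close to its conditional mean given the noise
inside. Truncating and recentering proves (a).

(b) We prove a more general comparison. Let $D$ be a positive integer, and
suppose that $b'\le b^4$ and $Db/b'=1+O(\xi)$ lies in $[1/2,2]$. Compute
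$y^{b'}$ from $W$, and $y^b$ from the white noise $D^{-1/2}W(D\,du,dv)$. Repeat
each row of the complementary pair belonging to $y^b$ exactly $D$ times. The new
pair $(\theta,s)$ is complementary, with $\Lambda$ multiplied by $D$ and
interpolated linearly. On a box with $E=\nu^C$ it satisfies
\[
s=(b')^{1/2}Z-\Gamma(\theta-j/b')+\rho,\qquad
\frac1{b'}\sum_{j\in J}\rho_{jk}\prec Q_0:=\xi+b^{-1/2}\quad(\#J\le b').
\]
Indeed, the normalized sums of the two noises are within $O_\prec(Q_0)$ of the
same Brownian increment, and the two ramps differ by $O_\prec(\xi+1/b)$. Since
$\Gamma_r$ is banded with unit row and column sums, replacing it by the identity
on either mesh changes a normalized sum by $O_\prec(1/b)$. The two problems may
even have different orders $r$.

Lemma \ref{lem:3}(a) gives $(b')^{-1}\sum_{|j|\le b'}\delta_{j0}^2\prec Q_0$. By
Lemma \ref{lem:4}, with probability at least $1-\nu^CQ_0^{1/3}$ neither solution
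jumps in column 0 within $Q_0^{1/3}b'$ steps of the origin. On that event
$|\delta_{00}|\prec Q_0^{1/3}$. Hence
\begin{equation}\label{mesh}
\Ex|y^b_{00}-y^{b'}_{00}|\le\nu^C(\xi+b^{-1/2})^{1/3}.
\end{equation}
The case $D=1$ is (b).

(c) Call the sum $v(b)$. By the proof of (a), up to negligible terms it involves
only $|k|\le\nu^C$ and does not depend on $\Pi$. For $b^2\le b'\le b^4$, take
$D=\lfloor b'/b\rfloor$ and $\xi=1/b$ in (\ref{mesh}), for $W$ and $W'$
simultaneously. For small $\eta$ this gives $|v(b)-v(b')|\le b^{-1/7}$. So $v$
converges along the sequence $2^{2^i}$. Every interval $[b^2,b^4]$ contains a
term of that sequence, and therefore $v(b)=\sigma(W,W')+O(b^{-1/7})$. The limit
is the same for all $r$.

For positivity, let $W=W'$ be white noise and $\bar y_j=\Pi^{-1/2}\sum_ky_{jk}$,
so that $\Var\,\bar y_j=v(b)$. By (\ref{cons}), $\sum_j\bar y_j$ has variance
$b\Pi$. Thus $\sum_j\Cov(\bar y_0,\bar y_j)=b$. Each term is at most $v(b)$, and
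all but $\nu^Cb$ terms are negligible. Hence $v(b)\ge\nu^{-C}$. For small $\eta$
this is incompatible with $v(b)=O(b^{-1/7})$, so $\sigma_l>0$. $~~\square$

\subsection*{The Likelihood}

Let $P$ be the law of $(L,R,M)$, and let $\Pn$ put mass $w_i/n$ on the $i$th
observation. Until the proof of Lemma \ref{lem:1}, the sample size is Poisson
with mean $n$. The weights are independent of each other and of the data, and
are all equal to 1, all Poisson(1), or all uniform on $\{0,2\}$. We let
$\hat\theta$ maximize $\Pn\log\Delta\theta-\int\theta(\infty,m)dm$ over
$\mathcal C$. This is the weighted sieve estimator multiplied by $\Pn1$.

Bernstein's inequality gives
$(\Pn-P)\psi\prec(P\psi^2/n)^{1/2}+\|\psi\|_\infty/n$ for a fixed function
$\psi$. In particular, if $\psi$ is bounded and vanishes outside an event of
probability at most $\nu^C\tau/q$, where $\tau\ge h^3$, then
\begin{equation}\label{bern}
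q(\Pn-P)\psi\prec(h^3\tau)^{1/2},\qquad q\Pn|\psi|\prec\tau .
\end{equation}

Let $u_j$ and $m_k$ be the knot averages of $A_j$ and $B_k$, with
$u_\infty=\infty$, and put $\theta^*_{jk}=G(u_j,m_k)$. Then
$\theta^*\in\mathcal C$. This approximation reproduces linear functions, so
$\|\theta^*-G\|_\infty\lesssim p^{-2}+q^{-2}\lesssim h^2$. Write
$x=\hat\theta-\theta^*$ and $e=\hat\theta-G$. Let $1_{J,k}$ be the array that is
1 on $J\times\{k\}$ and 0 elsewhere. Define
\[
\zeta[\phi]=(\Pn-P)\frac{\Delta\phi}{\Delta G},\qquad
\cI[\phi,\psi]=P\frac{\Delta\phi\,\Delta\psi}{(\Delta G)^2}.
\]
Since $P(\Delta\phi/\Delta G)=\int\phi(\infty,m)dm$, the score at $\hat\theta$
is
\begin{align}
\cS[\phi]&=\zeta[\phi]-\Pn\frac{\Delta\phi\,\Delta e}{\Delta G\,\Delta\hat\theta}\label{score1}\\
&=\zeta[\phi]-\cI[\phi,e]-(\Pn-P)\frac{\Delta\phi\,\Delta e}{(\Delta G)^2}
+\Pn\frac{\Delta\phi\,(\Delta e)^2}{(\Delta G)^2\Delta\hat\theta}.\label{score2}
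\end{align}
For finite $j$ put $s_{jk}=pq\,\cS[1_{\{j\},k}]$ and
$\zeta_{jk}=pq\,\zeta[1_{\{j\},k}]$. The multipliers
$\Lambda_{jk}=-q\,\cS[1_{[j,\infty],k}]$ are nonnegative and vanish at the jumps
of $\hat\theta$, and $s_{jk}=p(\Lambda_{j+1,k}-\Lambda_{jk})$. So
$(\hat\theta,s)$ is complementary. By (\ref{bern}),
\begin{equation}\label{noise}
q\,\zeta[1_{J,k}]\prec h^2\ \text{ for short }J,\qquad
q\,\zeta[1_{\{\infty\},k}]\prec h^{3/2}.
\end{equation}

For a column put $|\phi_k|^2=p^{-1}\sum_{j<\infty}\phi_{jk}^2+\phi_{\infty k}^2$.
Outside an event of negligible probability, for every marker knot interval
$\mathcal M$ and every array $\phi$,
\begin{equation}\label{norm}
q\,\Pn\{1(M\in\mathcal M)(\Delta\phi)^2\}\asymp
\sum_{k:\,B_k\not\equiv0\text{ on }\mathcal M}|\phi_k|^2 .
\end{equation}
To see this, first replace $\Pn$ by $P$. We have $\Delta G\asymp1$, and the sum
of the three possible values of $(\Delta\phi)^2$ is comparable to
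$\phi(U,M)^2+\phi(V,M)^2+\phi(\infty,M)^2$. Condition C2 and the stability of
B-splines then give (\ref{norm}) for $P$. On $\mathcal M$, $(\Delta\phi)^2$ is
at most a multiple of $p$ times the right side, and $n/(pq)\ge h^{-4/3}$. The
matrix Chernoff inequality \citep{tropp}, applied after truncating the weights
at $\nu$, transfers the bound to $\Pn$.

Let $\omega_k=e^{-\alpha|k-k_0|}$ with $\alpha$ small. On each $\mathcal M$ the
relevant $\omega_k$ agree up to a factor $1+O(\alpha)$. So (\ref{norm}) implies,
for every positive function $\psi\asymp1$ of the observation,
\begin{equation}\label{energy}
q\,\Pn\{\psi\,\Delta(\omega\phi)\,\Delta\phi\}\gtrsim\sum_k\omega_k|\phi_k|^2 .
\end{equation}

\begin{lem}\label{lem:5}
Outside an event of negligible probability, $\hat\theta$ is unique and
$\max|x_{jk}|=o(1)$. Moreover:
\begin{enumerate}[(a)]
\item $|x_k|\prec h$ for all $k$;
\item $s_{jk}=\zeta_{jk}-(Hx)_{jk}+O_\prec(h)$ for all finite $j$, where $H$ is
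a regular matrix on the finite rows;
\item $x_{jk}\prec h$ when $h_1\le u_j\le1-h_1$, where $h_1=\nu^Ch^{2/3}$.
\end{enumerate}
\end{lem}

\pf{Lemma \ref{lem:5}}

(a) First maximize under the extra restriction
$\max|\theta_{jk}-\theta^*_{jk}|\le c$, with $c$ so small that
$\Delta\theta\asymp1$. The feasible set is a product over columns, so
$\hat\theta-\omega x$ is feasible and $\cS[\omega x]\ge0$. Monotonicity gives
$\TV(x_k)\lesssim1$. By (\ref{score1}), (\ref{energy}), (\ref{sp}) and
(\ref{noise}),
\[
\sum_k\omega_k|x_k|^2\prec\sum_k\omega_k(h|x_k|+h^2).
\]
Hence $|x_{k_0}|\prec h$ for each $k_0$, and
$\max|x_{jk}|\prec hp^{1/2}\le h^{1/6}$. The extra restriction is therefore
inactive. The criterion is concave, and strictly so by (\ref{norm}), so this is
the unique maximizer over $\mathcal C$.

(b) Since $V-U\ge\tau_0$, at most one of $L$ and $R$ lies in the support of
$A_j$. Call it $u$, and call the other endpoint $u'$. Then
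\begin{equation}\label{nearfar}
\Delta1_{\{j\},k}\,\Delta e=A_j(u)B_k(M)\{e(u,M)-e(u',M)\}.
\end{equation}
Insert this in (\ref{score1}). The term in $e(u,M)$ gives
$(Hx)_{jk}+O(h^2)$, where for arrays with last row zero
\[
\langle\phi,H\phi\rangle=pq\,\Pn\frac{\phi(L,M)^2+\phi(R,M)^2}{\Delta G\,\Delta\hat\theta}.
\]
This matrix is banded, and it is regular by (\ref{norm}). For the term in
$e(u',M)$, divide the range $[0,1]$ of $u'$ into intervals of length about $h$.
Use (\ref{bern}) with $\tau=h/p$ on each of them, and with $\tau=1/p$ for
$u'=\infty$. The term is then $\prec\sum_{k'}\{|x_{k'}|+h\TV(x_{k'})\}+h^2$,
where the sum is over the columns near $k$. This is $\prec h$.

(c) Monotonicity and (a) give
$x_{jk}^2\min(|x_{jk}|,u_j,1-u_j)\prec h^2$. So $x_{jk}\prec h^{2/3}$ when $u_j$
is at least $h^{2/3}$ from the boundary. Now apply Lemma \ref{lem:3}(a) around a
site $(j_0,k_0)$, with
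\[
\theta_{jk}=(\hat\theta_{jk}-\theta^*_{j_0k})/h,\qquad
\theta'_{jk}=\mu_{jk}=(\theta^*_{jk}-\theta^*_{j_0k})/h,
\]
and with $s/h$ and $0$ as the second members of the pairs. By (b) and
(\ref{noise}), $Q\prec1$. A bound $|x|\le Eh$ thus improves to
$|x|\le\nu^CE^{1/3}h$, on a time range shortened by $O(\lambda^2Eh)$ at each
end. Start from $E=\nu^Ch^{-1/3}$ and repeat finitely many times. $~~\square$

\bigskip
The other visit of a patient acts on the fit near $t$ through the function
\[
\gamma(m)=\frac{(Ke)(t,m)}{a(t,m)},\qquad
(Ke)(u,m)=\int_0^1K(u,v,m)e(v,m)dv+K_\infty(u,m)e(\infty,m).
\]
Indeed, if $\phi(\infty,\cdot)=0$, then
\begin{equation}\label{info}
\cI[\phi,e]=\iint\phi\,(ae-Ke)\,du\,dm .
\end{equation}
Let $\sum_k\gamma_kB_k$ be the $L_2$ projection of $\gamma$ on the marker
splines. Lemma \ref{lem:5}(a) gives $\gamma\prec h$. The projection is bounded
in the supremum norm \citep{deboor}, so $\gamma_k\prec h$. The next lemma shows
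that these terms cancel on integration over the marker. It solves an information
equation, as in the theory of smooth functionals of \cite{geskus}.

\begin{lem}\label{lem:6}
Uniformly in $m$, both $\int_0^m\sum_k\gamma_kB_k$ and
$\int_0^me(\infty,\cdot)$ are $\prec h^2+n^{-1/2}$.
\end{lem}

\pf{Lemma \ref{lem:6}}

We first bound the multipliers. By Lemma \ref{lem:5}(c) and $f>0$, every column
of $\hat\theta$ jumps in each subinterval of $[h_1,1-h_1]$ of length $\nu^Ch$.
Summing $s$ from a nearby jump gives $\Lambda_{jk}\prec h^2$ for
$u_j\in[2h_1,1-2h_1]$. By C1 and $\max|x_{jk}|=o(1)$, $\Lambda$ also vanishes in
the first row and in the row $\infty$. Summing from these rows, with Lemma
\ref{lem:5}(a,b) and the Cauchy--Schwarz inequality, gives
$\Lambda_{jk}\prec hh_1^{1/2}$ in the two remaining layers. Suppose that the
columns of $\phi$ have bounded total variation, and variation $O(h_1)$ over the
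finite rows of those layers. Summation by parts gives
\begin{equation}\label{smooth}
\cS[\phi]\prec h^2+hh_1^{3/2}\prec h^2 .
\end{equation}

Write $\cI=\int\cI_m\,dm$, where $\cI_m$ is a bilinear form on functions of
$u\in[0,1]\cup\{\infty\}$. As in (\ref{norm}), it is uniformly coercive on
$L_2[0,1]\oplus\mathbb R$, and it is Lipschitz in $m$. Let $\chi(\cdot,m)$
represent, with respect to $\cI_m$, the linear functional that takes
$e(\cdot,m)$ to $\gamma(m)$. It is bounded and Lipschitz in $m$ as an element of
$L_2\oplus\mathbb R$. By (\ref{info}),
\[
a(u,m)\chi(u,m)=(K\chi)(u,m)+K(t,u,m)/a(t,m).
\]
It follows that $\chi$ is bounded and Lipschitz in $m$ pointwise. By C2 it is
also Lipschitz in $u$, apart from possible jumps at $t\pm\tau_0$. By C3 these
points are not 0 or 1.

Take $\phi_{jk}=\chi(u_j,m_k)1(m_k\le m)$. This spline differs from
$\chi1_{[0,m]}$ by $O(1/p+1/q)$, except on strips of width $O(1/p)$ around the
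jumps and $O(1/q)$ around $m$, where it is bounded. Lemma \ref{lem:5}(a,c) gives
$\cI[\phi,e]=\int_0^m\gamma+O_\prec(h^2)$. Now use (\ref{score2}). Its left side
is $\prec h^2$ by (\ref{smooth}), and $\zeta[\phi]\prec n^{-1/2}$. Its last term
is $\prec h^2$ by (\ref{norm}). In the third term replace $e$ by $x$, at a cost
$O_\prec(h^2)$. What remains is a linear functional of $x$ that satisfies the
bounds (\ref{noise}), so it is $\prec h^2$ by (\ref{sp}). Thus
$\int_0^m\gamma\prec h^2+n^{-1/2}$.

The function $\gamma-\sum_k\gamma_kB_k$ is orthogonal to $\sum_{m_k\le m}B_k$,
which equals $1_{[0,m]}$ outside a set of length $O(1/q)$. Passing to the
projection therefore costs $O_\prec(h/q)$. For the second integral repeat the
argument with $\chi=G$, which represents $e(\infty,m)$. $~~\square$

\bigskip
A \emph{window} $\cT$ is an interval of length between $4h$ and $\nu^Ch$ whose
endpoints are time knots. We write $J\subset\cT$ if every $A_j$ with $j\in J$ is
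supported in $\cT$. For the boundary columns, $Z_{jk}$ is defined with
$B_k(v/q)$ in place of $N_l(v-k)$.

\begin{lem}\label{lem:7}
Let $\cT$ be a window around $u_0\in[2h_1,1-2h_1]$, and let
$w^{(1)},\dots,w^{(N)}$ be independent sets of random weights of one of the two
kinds above. There are independent white noises $W_0,\dots,W_N$ such that, for
all $k$ and all intervals $J\subset\cT$,
\begin{equation}\label{couple}
p^{-1}\sum_{j\in J}\left[\zeta_{jk}-h\{b\,a(u_0,m_k)\}^{1/2}Z_{jk}\right]\prec h^3 .
\end{equation}
Here $Z$ is computed from $W_0$ for the weights 1, and from $W_0\pm W_i$ for the
weights $1\pm(w^{(i)}-1)$. Furthermore, each column of $\hat\theta$ has
$\prec1/h$ jumps.
\end{lem}

\pf{Lemma \ref{lem:7}}

We use the theorem of \cite{zaitsev} in the following form. Consider $n'\ge2$
independent centered vectors of fixed dimension and identity covariance. Suppose
that their cumulant generating functions are analytic, with uniformly bounded
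third derivatives, on a fixed complex ball around zero. Then they can be coupled
with independent standard normal vectors so that the largest difference $\Omega$
between the two sequences of partial sums satisfies
$\Ex e^{c\Omega}\le(n')^{C}$.

Represent an observation with an endpoint $u\in\cT$ by the point $(u,M)$, with
mark $1/\Delta G$ if $u=R$ and $-1/\Delta G$ if $u=L$. The marks have mean
intensity zero, because the two intervals adjacent to a visit cancel. Their
squares have intensity $n\,a(u,m)\,du\,dm$. Write the Poisson process on each
knot rectangle as a superposition of $\lceil n/(pq)\rceil$ independent,
identically distributed parts. For each part, sum over its points the mark times
the vector of all products of
\begin{itemize}
\item an orthonormal polynomial, of degree below $r$ in time and below $l$ in
the marker, on the rectangle rescaled to the unit square, and
\item one of $1,w^{(1)}-1,\dots,w^{(N)}-1$.
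\end{itemize}
These sums are independent centered compound Poisson vectors, with bounded
intensities and with jumps that have bounded exponential moments. In the marker
interval containing $m$ there are at most $\nu^Ch^{-2}$ of them. Their
covariances are $c_na(u_0,m)\{\mathrm{Id}+O(\nu^Ch)\}$, where
$c_n=\{n/(pq)\}/\lceil n/(pq)\rceil$.

Standardize the vectors, order them in time, and apply Zaitsev's theorem
independently in each marker interval. By Bernstein's inequality, standardizing
by $\{c_na(u_0,m)\}^{1/2}$ instead changes the partial sums by
$O_\prec(h\cdot h^{-1})$. So the partial sums of the original vectors are within
$O_\prec(1)$ of Gaussian ones. On each rectangle, realize the Gaussian sums as
the integrals of the polynomials against white noises $W_0,\dots,W_N$.

The function $\sum_{j\in J}A_j$ equals 1 on a run of knot intervals, is a
bounded polynomial on $O(1)$ others, and vanishes elsewhere. The function $B_k$
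is a bounded polynomial on $O(1)$ marker intervals. After multiplication by
$q/n=h^3$, we obtain (\ref{couple}). Replacing $m$ by $m_k$ costs only
$O_\prec(h^2/q)$.

For the last claim, take $J=\{j\}$ in (\ref{couple}). Since $ph^3\le h$, Lemma
\ref{lem:5} gives
\begin{equation}\label{entry}
s_{jk}/h=\{b\,a(u_0,m_k)\}^{1/2}Z_{jk}+O_\prec(1).
\end{equation}
So the jumps of $\hat\theta$ near $u_0$ are candidates. The counting argument of
Lemma \ref{lem:4} concerns one column and applies to boundary columns too. It
gives $\prec1$ jumps per time $h$ in $[2h_1,1-2h_1]$. Only
$O(ph_1)\prec1/h$ rows lie outside that range. $~~\square$

\bigskip
The errors of $q$ columns are to be added, so each must be known to an accuracy
well below its size $h$. The next lemma provides this. We regard $(\gamma_k)$ as
an array that is constant in $j$, and take $\Gamma$ to be $pq$ times the Gram
matrix of the functions $A_jB_k$. Away from the boundary this is the earlier
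$\Gamma$.

\begin{lem}\label{lem:8}
Let $\cT$ be a window around $t$. For all $k$ and all intervals $J\subset\cT$,
\[
p^{-1}\sum_{j\in J}\left[s_{jk}-\zeta_{jk}+a(t,m_k)\{\Gamma(x-\gamma)\}_{jk}\right]\prec h^3 .
\]
\end{lem}

\pf{Lemma \ref{lem:8}}

Call an observation \emph{inner} if it has an endpoint $u\in\cT$, and write $u'$
for its other endpoint. Let $\psi$ be a fixed bounded function, supported on
inner observations with $M$ in $O(1)$ marker intervals. For a column $\phi$,
write $\phi(\cdot)$ for its function of time. The following bounds hold
simultaneously for all columns $\phi$ of the stated kinds:
\begin{align}
q\Pn\{|\psi|\phi(u')^2\}&\prec h|\phi|^2,\label{i1}\\
q(\Pn-P)\{\psi\,\phi(u)\}&\prec h^3
&&\text{if $\phi$ has size and variation $\prec h$ near $\cT$},\label{i2}\\
q(\Pn-P)\{\psi\,\phi(u')\}&\prec h^{3/2}|\phi|
&&\text{if $\phi$ has $\prec1/h$ constant pieces}.\label{i3}
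\end{align}
For (\ref{i1}), use (\ref{bern}) with $\tau=h/p$ on each knot interval of $u'$,
and with $\tau=h$ for $u'=\infty$. For (\ref{i2}), use (\ref{bern}) with
$\tau=h$, and then (\ref{sp}). For (\ref{i3}), (\ref{bern}) bounds the
functional by $h^2|1_J|$ at the indicator of any interval $J$ of finite rows, or
of the row $\infty$. Summing over the pieces with the Cauchy--Schwarz inequality
gives $h^2h^{-1/2}|\phi|$. The columns of $x$ qualify for (\ref{i2}), by Lemma
\ref{lem:5}(c) and the monotonicity of $\hat\theta$ and $\theta^*$.

Replace the inner observations and their weights by an independent copy. Denote
the resulting objects by $\Pn^\circ$, $\hat\theta^\circ$ and $e^\circ$. They are
independent of the original inner observations, and all previous bounds apply to
them. Put $\delta=\hat\theta-\hat\theta^\circ$. We claim that
\begin{equation}\label{cavity}
|\delta_k|\prec h^{3/2}.
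\end{equation}
Both $\hat\theta-\omega\delta$ and $\hat\theta^\circ+\omega\delta$ lie in
$\mathcal C$. Combining the two score inequalities and using (\ref{energy}),
\[
\sum_k\omega_k|\delta_k|^2\lesssim
q\,\Pn\frac{\Delta(\omega\delta)\,\Delta\delta}{\Delta\hat\theta\,\Delta\hat\theta^\circ}
\le q(\Pn-\Pn^\circ)\frac{\Delta(\omega\delta)}{\Delta\hat\theta^\circ}.
\]
The right side involves only inner observations. Consider the contribution of
column $k$. Replacing $\Delta\hat\theta^\circ$ by $\Delta G$ costs
$O_\prec(h^3)$, by the Cauchy--Schwarz inequality, (\ref{bern}), (\ref{i1}) and
Lemma \ref{lem:5}. After this replacement, the endpoint $u$ contributes
$O_\prec(h^3)$ by (\ref{i2}). The endpoint $u'$ contributes
$O_\prec(h^{3/2}|\delta_k|)$ by (\ref{i3}), which applies by Lemma \ref{lem:7}.
So $\sum\omega_k|\delta_k|^2\prec\sum\omega_k(h^3+h^{3/2}|\delta_k|)$, which
proves (\ref{cavity}).

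Now take $\phi=1_{J,k}$ in (\ref{score2}) and multiply by $q$. The last term is
$\prec h^3$ by (\ref{i1}) and Lemma \ref{lem:5}. Split the third term as in
(\ref{nearfar}). The part in $e(u,M)$ is $\prec h^3$, by (\ref{i2}) for $x$ and
by (\ref{bern}) for $\theta^*-G$. In the part in $e(u',M)$ write
$e=\delta+e^\circ$. The contribution of $\delta$ is $\prec h^3$ by (\ref{i3})
and (\ref{cavity}). Given $e^\circ$, its contribution is $q(\Pn-P)$ applied to a
fixed bounded function with second moment $\prec h^3/q$. By Bernstein's
inequality this is also $\prec h^3$.

It remains to evaluate $q\,\cI[1_{J,k},e]$ from (\ref{info}). For $u\in\cT$ and
$m$ in the support of $B_k$, we have $a(u,m)=a(t,m_k)+O_\prec(h)$ and
\[
(Ke)(u,m)=(Ke)(t,m)+O_\prec(h^2)=a(t,m_k)\gamma(m)+O_\prec(h^2).
\]
Here $K(u,v,m)-K(t,v,m)\prec h$, except for $v$ within $\nu^Ch$ of
$t\pm\tau_0$, where $e\prec h$ by C3 and Lemma \ref{lem:5}(c). Finally,
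$pq\iint A_jB_k\,e=(\Gamma x)_{jk}+O(h^2)$ and
$pq\iint A_jB_k\,\gamma=(\Gamma\gamma)_{jk}$. Summing these errors over $J$ and
dividing by $p$ gives $O_\prec(h^3)$. $~~\square$

\pf{Lemma \ref{lem:1}}

A sample of size $n$, with multinomial weights in the bootstrap case, is
obtained from the Poisson model by conditioning on an event of probability
$\gtrsim1/n$. So Lemmas \ref{lem:5}, \ref{lem:6} and \ref{lem:8}, the bound
(\ref{norm}) and the bound on the number of jumps hold for the actual samples.
For a half-sample, dividing $\hat\theta$ by $\Pn1$ changes it by
$O_P(n^{-1/2})$.

Choose $E=\nu^C$ larger than the bounds already obtained for $x/h$, $\gamma/h$
and $y$. Let $\cT$ be a window around $t$ of length about $\nu Eh$. The coupling
(\ref{couple}) concerns only the inner observations and their weights. The total
variation distance between the binomial law with parameters $(n,\tau)$ and the
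Poisson law of the same mean is at most $\tau$. Apply this to the number of
inner observations, and then to the total bootstrap weight that they receive. It
follows that (\ref{couple}) can be arranged in the actual model with probability
tending to one. Extend the noises independently to the torus of period $n$. The
rest of the argument applies to each of the weighted samples, with its own $W$.

Fix $j_0$ with $A_{j_0}(t)\ne0$, and $k_0$ with $3\lambda\le k_0\le q-3\lambda$.
On the box around $(j_0,k_0)$ define the complementary pair
\[
\tilde\theta_{jk}=\frac{\hat\theta_{jk}-\gamma_k-\theta^*_{j_0k}}{h\beta_{k_0}},\qquad
\tilde s_{jk}=\frac{s_{jk}}{h\beta_{k_0}a(t,m_k)},
\]
and the ramp $\mu_{jk}=(j-j_0)/b_{k_0}$. By C1 and the definition of $b_k$,
\[
\theta^*_{jk}-\theta^*_{j_0k}=f(t,k_0/q)(j-j_0)/p+O_\prec(h^2)
=h\beta_{k_0}\mu_{jk}+O_\prec(h^2).
\]
Also $a(t,m_k)=a_{k_0}+O_\prec(h)$ on the box. Lemma \ref{lem:8} and
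(\ref{couple}) therefore give
\[
\tilde s=b_{k_0}^{1/2}Z-\Gamma(\tilde\theta-\mu)+\rho,\qquad
b^{-1}\sum_{j\in J}\rho_{jk}\prec h .
\]
The array $y^{b_{k_0}}(W)+\mu$ belongs to a complementary pair that satisfies
the same equation with $\rho=0$. Both arrays are within $E$ of $\mu$. By
(\ref{entry}) and $\max|y|\prec1$, both jump only at candidates of $Z$. Lemma
\ref{lem:3}(b) now yields, up to a negligible term,
\[
\left|x_{j_0k_0}-\gamma_{k_0}-h\beta_{k_0}y^{b_{k_0}}_{j_0k_0}(W)\right|
\le\nu^Ch^2(1+\Xi)(b/d_0)^{1/2}.
\]
This holds for all $(j_0,k_0)$ simultaneously with probability tending to one.
By Lemma \ref{lem:4}, the right side has expectation at most $\nu^Ch^2$. Its
average over $k_0$ is thus $O_P(\nu^Ch^2)$.

Finally,
\[
\hat F(t,m)-F(t,m)=\sum_{j,k}A_j(t)\,x_{jk}\int_0^mB_k+O(h^2).
\]
The $O(\lambda)$ columns near $0$, $qm$ and $q$ contribute $O_\prec(h/q)$, and
$h/q\le h^2$. For every other column the integral is $1/q$ or 0. Substitute the
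approximation for $x_{jk}$. Lemma \ref{lem:6} bounds the terms in $\gamma_k$,
and it also bounds $\hat F_2-F_2$. Choosing $\eta$ so that
$\nu^C\le n^\epsilon$ completes the proof. $~~\square$

\end{document}
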